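# THE BEST RATE OF THE BAYESIAN BOOTSTRAP FOR PRIORS ON SMOOTH DENSITIES

Claude

*Autonomous unpublished manuscript*

The Bayesian bootstrap is compared with the posterior distribution function under a fixed prior on $\beta$-Hölder densities on $[0,1]$. The error is measured on the $n^{1/2}$ scale, in supremum distance, at the worst sample without ties. For $\beta\ge 1/3$, the best exponent of decay is shown to be $\min\{1/6,\,1/(4\beta+2)\}$.

*Key words and phrases.* Bayesian bootstrap, coupling, lower bound, predictive distribution.

## 1. Introduction

Let $\mathbf X=(X_1,\dots,X_n)$ be a sample from a distribution function $F$ on $[0,1]$, with empirical distribution function $F_n$. The Bayesian bootstrap of Rubin (1981) replaces a posterior draw of $F$ by a random distribution function $D_n$, whose masses at the observations are uniformly distributed on the simplex.

Lo (1987) justified this replacement for the Dirichlet priors of Ferguson (1973). He gave Gaussian approximations to $n^{1/2}(D_n-F_n)$ and its posterior counterpart at the rate $n^{-1/4}$, up to logarithms. The link between the two processes is his inequality (6.12), which holds whatever the observations are. To obtain smooth densities, his Section 5 applies a kernel to the posterior draws, while the prior remains discrete. We ask how much of the approximation can be kept when the prior itself is smooth.

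Let $\|\cdot\|$ be the supremum norm, and let $\mathcal X_n$ be the set of samples of $n$ distinct points of $(0,1)$. Throughout, $\Pi$ is a prior on continuous distribution functions that does not depend on $n$. Define

$$e_n(\Pi,\mathbf x)=n^{1/2}\inf E\|F-D_n\|,\qquad e_n(\Pi)=\sup_{\mathbf x\in\mathcal X_n}e_n(\Pi,\mathbf x),\tag{1.1}$$

where the infimum is over all couplings of $F\sim\Pi(\cdot\mid\mathbf x)$ and $D_n$. For a Dirichlet prior, Lo's inequality bounds the corresponding quantity by $O(n^{-1/2})$.

Let $\mathcal F_\beta$ be the set of distribution functions with a density in $C^\beta[0,1]$. This means that the density has $\lceil\beta\rceil-1$ derivatives, the last being Hölder of order $\beta-\lceil\beta\rceil+1$. In particular, $\beta=1$ is the Lipschitz case. Let $\rho(\beta)$ be the supremum of the numbers $\rho$ such that $e_n(\Pi)=O(n^{-\rho})$ for some prior with $\Pi(\mathcal F_\beta)=1$. We prove that

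$$\rho(\beta)=\begin{cases}1/6,&1/3\le\beta\le1,\\[2pt] 1/(4\beta+2),&1\le\beta<\infty.\end{cases}\tag{1.2}$$

The exponent $1/(4\beta+2)$ reflects how closely a smooth function can follow the rough paths of $D_n$. That consideration alone would allow the rate $n^{-1/4}$ at $\beta=1/2$. The value $1/6$ comes from a second obstruction, namely that the posteriors at different sample sizes must arise from one prior. This obstruction already affects the posterior mean. Any prior that charges $\mathcal F_{1/3}$ must, for some samples and infinitely many $n$, move the predictive distribution function away from $F_n$ by the weight of $n^{1/3-o(1)}$ observations.

Ray and van der Vaart (2021) sharpened Lo's coupling for Dirichlet priors to the rate $n^{-1/2}\log n$, using Brownian bridges indexed by $F_n$. For priors on densities, the closest results are the posterior Donsker theorems of Castillo and Nickl (2014) and Castillo (2017). These are weak limit theorems at a Hölder true density bounded away from zero. Berti, Crimaldi, Pratelli and Rigo (2009) studied the distance between predictive and empirical distributions under the marginal law of the data. Diaconis and Freedman (1990) obtained posterior bounds valid for every sample in the multinomial case. We know of no earlier determination of $\rho(\beta)$.

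Section 2 gives the lower bounds. Section 3 constructs priors that attain their exponents. The two main theorems are proved in Section 4.

REMARK 1.1. Several tools are borrowed. Heavy-tailed series priors, including the scales $2^{-j^2}$, are taken from Agapiou and Castillo (2024). Priors formed by composing random functions appear, for example, in Finocchio and Schmidt-Hieber (2023). Translating a log density to bound a posterior Laplace transform follows Rivoirard and Rousseau (2012). Lemma 4.5 is a variant of the Stein kernel bound of Ledoux, Nourdin and Peccati (2015).

## 2. Lower bounds

The results of this section hold for every version of the posterior. Put

$$w_n(\Pi)=\sup_{\mathbf x\in\mathcal X_n}n\,\|E(F\mid\mathbf x)-F_n\|.$$

This is the largest effect of the prior on the predictive distribution, counted in observations. For a Dirichlet prior it is at most the total mass of the shape measure. Since $ED_n=F_n$, we have $w_n(\Pi)\le n^{1/2}e_n(\Pi)$.

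THEOREM 2.1. *Suppose that $\Pi(\mathcal F_\beta)>0$ for some $\beta>0$. Then*

$$\limsup_{n\to\infty}n^{-\kappa}w_n(\Pi)=\infty\qquad\text{for every }\kappa<\min\{\beta,1/3\}.\tag{2.1}$$

*Consequently $\limsup n^\rho e_n(\Pi)=\infty$ for every $\rho>\max\{1/6,\,1/2-\beta\}$.*

In particular, no prior that charges $\mathcal F_\beta$ with $\beta>1/4$ attains the rate $n^{-1/4}$ uniformly over samples, even with logarithmic factors.

The proof, given in Section 4, uses a bound on $w_n$ twice. Under a smooth density, adjacent short cells receive nearly equal counts. If $w_n$ is small, observations outside a short interval can be deleted without greatly changing the marginal probability of this balance inside it. After repeated deletions, the prior is seen to expect balanced counts in cells of large mass. But a small $w_n$ also makes the marginal law of the counts in such cells too diffuse to be balanced.

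The second lower bound is elementary, and holds along typical sample sequences.

PROPOSITION 2.1. *Let $0<\beta<\infty$. For $\Pi$-almost every $F_0\in\mathcal F_\beta$,*

$$\liminf_{n\to\infty}n^{1/(4\beta+2)}e_n(\Pi,\mathbf X)>0\qquad a.s.\ [F_0].$$

PROOF. Let $r=\lceil\beta\rceil+1$, and let $\nabla$ denote the $r$th forward difference at $t$ with step $h$. Let $A_M$ be the set of $F$ with $|\nabla F|\le Mh^{1+\beta}$ for all admissible $t$ and $h$. The sets $A_1,A_2,\dots$ cover $\mathcal F_\beta$. By martingale convergence, $\Pi(A_M\mid\mathbf X)\to1$ a.s. $[F_0]$ for $\Pi$-almost every $F_0\in A_M$.

Fix such an $F_0\in\mathcal F_\beta$ and a point $t\in(0,1)$ at which its density $f_0$ is positive. Take $h=\varepsilon n^{-1/(2\beta+1)}$. Then $\nabla D_n=\int k\,dD_n$, where $k$ vanishes outside $(t,t+rh]$ and $1\le|k|\le2^r$ on that interval. By Bernstein's inequality and the Borel–Cantelli lemma, the conditional variance of $\nabla D_n$ satisfies

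$$s^2=\operatorname{var}_{F_n}(k)/(n+1)\ge f_0(t)h/n$$

for all large $n$, almost surely. Choose $\varepsilon$ so small that this implies $Mh^{1+\beta}\le s/8$.

The law of $\nabla D_n$ is log-concave, and a log-concave density with variance $s^2$ is bounded by $1/s$ [Lovász and Vempala (2007), Lemma 5.5]. Hence $|\nabla D_n|>s/4$ with probability at least $1/2$. Under any coupling, $2^r\|F-D_n\|\ge s/8$ with probability at least $1/2-o(1)$. Thus $e_n(\Pi,\mathbf X)$ is eventually at least a constant multiple of $h^{1/2}$. □

## 3. A prior that attains the bounds

Fix $1\le\beta\le\infty$, and set $\mathcal F_\infty=\bigcap_{\beta<\infty}\mathcal F_\beta$. Put $s_j=2^{-\beta j}$ if $\beta<\infty$ and $s_j=2^{-j^2}$ if $\beta=\infty$. Let $\sigma_j=s_j/(j+1)^2$.

Choose a nonincreasing $C^\infty$ function $S$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. For a dyadic interval $I=[k2^{-j},(k+1)2^{-j}]\subset[0,1]$, of level $j=j(I)$, define the smooth step

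$$g_I(v)=S(2^jv-k).$$

Let $b_I=g_I-g_{I^*}$, where $I^*$ is the parent of $I$, and let $b_{[0,1]}=g_{[0,1]}$. Then $|b_I|\le1$, and at any point at most two of the $b_I$ of a given level are nonzero. Also, $g_I$ is the sum of $b_{I'}$ over $I$ and its ancestors $I'$.

Under a law $\nu_0$, let the variables $z_I$ be independent, with density

$$p_j(z)=(j+1)(1+|z|)^{-2j-3}$$

at level $j$. Define

$$\theta=\sum_I\sigma_{j(I)}z_Ib_I,\qquad \Psi_\theta(v)=\int_0^ve^\theta\Big/\int_0^1e^\theta .\tag{3.1}$$

Since $\sum_I\nu_0(|z_I|>1)=1/2$, only finitely many $|z_I|$ exceed one. For finite $\beta$, the level $j$ part of $\theta$ therefore has $C^\beta$ norm $O(\sigma_j2^{\beta j})$, which is summable. For $\beta=\infty$ the same argument applies to every order. Thus $\Psi_\theta\in\mathcal F_\beta$ almost surely. Define a second law by

$$\nu(dz)\propto e^{-W(\theta)}\nu_0(dz),\qquad W(\theta)=\exp(e^{\|\theta\|}).\tag{3.2}$$

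Finally, with $\eta_k$ independent and uniform on $[-1,1]$, let

$$\chi(v)=v+\pi^{-1}\sum_{k\ge1}4^{-k}\eta_k\sin(\pi kv).$$

This is a $C^\infty$ distribution function with $5/9\le\chi'\le13/9$.

Draw independently $\theta$ from $\nu$, the functions $\theta_1,\theta_2,\dots$ from $\nu_0$, the function $\chi$, and an integer $N$ with $P(N=k)=2^{-k-1}$, $k\ge0$. The prior $\Pi_\beta$ is the law of

$$F=\Psi_\theta\circ\Phi,\qquad \Phi=\Psi_{\theta_N}\circ\cdots\circ\Psi_{\theta_1}\circ\chi.\tag{3.3}$$

By the chain rule, $F$ lies in $\mathcal F_\beta$ and has a positive density. The inner map $\Phi$ absorbs any irregularity of the sample, so that the outer map stays regular under the posterior. The factor $\chi$ serves only to keep the marginal density finite on $\mathcal X_n$.

THEOREM 3.1. *Bayes' formula defines the posterior of $\Pi_\beta$ at every $\mathbf x\in\mathcal X_n$. If $1\le\beta<\infty$, there is a constant $C$ such that*

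$$e_n(\Pi_\beta)=O\big(n^{-1/(4\beta+2)}(\log n)^C\big).\tag{3.4}$$

*Moreover, $e_n(\Pi_\infty)=O(\exp\{-c(\log n)^{1/2}\})$ for some $c>0$.*

COROLLARY 3.1. *Formula* (1.2) *holds. For $1/3\le\beta\le1$, the exponent $1/3$ in* (2.1) *cannot be increased.*

PROOF. For $\beta\ge1$, combine (3.4) with Proposition 2.1. For $1/3\le\beta\le1$, use Theorem 2.1 and the prior $\Pi_1$, which is carried by $\mathcal F_1\subset\mathcal F_\beta$. □

REMARK 3.1. For $\beta<1/3$ we obtain only $1/6\le\rho(\beta)\le1/2-\beta$. Theorem 2.1 concerns the worst sample, and makes no assertion about almost sure rates under a fixed $F_0$. For $1\le\beta<\infty$, Proposition 2.1 shows that the exponent in (3.4) is optimal in the almost sure sense as well.

## 4. Proofs

We begin with Theorem 2.1. We may assume $\beta\le1$. Suppose, for a contradiction, that

$$w_n(\Pi)\le C_0n^\kappa\quad\text{for all }n,\tag{4.1}$$

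where $C_0\ge1$ and $0<\kappa<\min\{\beta,1/3\}$.

Consider a finite partition of $[0,1]$ in which each set is an interval or the complement of one. For a vector $\mathbf N$ of counts with total $n$, let $Q(\mathbf N)$ be the marginal probability that the first $n$ observations have these counts. Write $P_{tF}$ and $E_{tF}$ for the law and expectation of the counts of a Poisson process with intensity $tF$. Since $\int_0^\infty e^{-t}t^n\,dt=n!$,

$$Q(\mathbf N)=\int_0^\infty\!\!\int P_{tF}(\mathbf N)\,\Pi(dF)\,dt.\tag{4.2}$$

LEMMA 4.1. *Let $\mathbf N^+$ be obtained from $\mathbf N$ by increasing $N_i$ by one. If $n\ge1$ and $N_i\ge4C_0n^\kappa$, then*

$$Q(\mathbf N^+)=Q(\mathbf N)\exp\{O(n^\kappa/N_i)\},$$

*with a constant depending only on $C_0$.*

PROOF. Let $\alpha$ be the conditional probability, given $\mathbf N$, that $X_{n+1}$ falls in the $i$th set. Exchangeability gives

$$Q(\mathbf N^+)=Q(\mathbf N)\,\alpha\,(n+1)/(N_i+1).$$

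By (4.1), $|n\alpha-N_i|\le2C_0n^\kappa\le N_i/2$. □

We next construct a statistic that detects whether two cells have nearly equal mass. For $a\ge1$ and $u,v\ge0$, put

$$\delta_a(u,v)=\begin{cases}(u-v)^2/(u+v)^2,&1/a\le u+v\le a,\\ 1,&\text{otherwise.}\end{cases}$$

This is nonincreasing in $a$, and $\delta_{ab}(su,sv)\le\delta_a(u,v)$ for $1/b\le s\le b$. Let $\pi_M$ be the probability that the numbers of heads and tails in $M$ fair tosses differ by at most one.

LEMMA 4.2. *Given $a\ge1$, there are $\gamma,c,C>0$ such that the following holds for all large $\lambda$ and all $u,v\ge0$. Let $N,N'$ be independent Poisson variables with means $\lambda u,\lambda v$. Put $M=N+N'$ and*

$$\phi(N,N')=e^{-\gamma\lambda}+\pi_M^{-1}\,1\{|N-N'|\le1,\ \lambda/(2a)\le M\le2a\lambda\}.$$

*Then $E(\phi\mid M)\le1+e^{-\gamma\lambda}$, and*

$$e^{-C\lambda\delta_a(u,v)}\le E\phi\le(1+e^{-c\lambda})\,e^{-c\lambda\delta_{4a}(u,v)}.\tag{4.3}$$

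PROOF. The case $u+v=0$ is immediate. Otherwise let $\delta=(u-v)^2/(u+v)^2$ and $A=\{\lambda/(2a)\le M\le2a\lambda\}$. The binomial formula gives, for both parities of $M$,

$$E(\phi\mid M)=e^{-\gamma\lambda}+1_A(1-\delta)^{\lfloor M/2\rfloor}.$$

By Poisson tail bounds we can choose $\gamma$ so that $P(A^c)\le e^{-\gamma\lambda}$ when $u+v\in[1/a,a]$, and $P(A)\le e^{-\gamma\lambda}$ when $u+v\notin[1/(4a),4a]$.

If $\delta_a\le1/2$, then

$$E\phi\ge e^{-\gamma\lambda}+(1-e^{-\gamma\lambda})(1-\delta)^{a\lambda}\ge e^{-2a\lambda\delta_a}.$$

If $\delta_a>1/2$, then $E\phi\ge e^{-\gamma\lambda}\ge e^{-2\gamma\lambda\delta_a}$.

For the upper bound, $E\phi\le e^{-\gamma\lambda}+e^{-\lambda\delta/(5a)}$ when $u+v\in[1/(4a),4a]$, and $E\phi\le2e^{-\gamma\lambda}$ otherwise. Take $c=\min\{\gamma/2,1/(5a)\}$. □

PROOF OF THEOREM 2.1. Since $\max\{\kappa,1-2\beta\}<1-2\kappa<1$, we can fix integers $p<q$ such that

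$$\zeta:=\max\{(q+2)\kappa,\ q+1-2\beta q\}<p<(q+1)(1-2\kappa).\tag{4.4}$$

Let $L$ be a large integer, and put $m=L^{q+1}$ and $H=L^\zeta$. Then $\log m=o(H)$ and $H=o(m)$. Constants below may change from line to line, but do not depend on $L$.

Cut an interval $I$ into $K$ equal cells, and let $u_i,v_i$ be the $F$-masses of the two halves of the $i$th cell. Put

$$\delta_a(F;I,K)=K^{-1}\sum_{i=1}^K\delta_a(Ku_i,Kv_i).$$

Let $\mathcal S(k)$ be the following statement: there is a constant $a$ such that, for each large $L$, some interval $I$ satisfies

$$\Pi\{F:\ m\,\delta_a(F;I,L^k)\le aH\}\ge e^{-aH}.\tag{4.5}$$

There are a fixed interval $I$ and a set of positive prior probability whose densities have a common Hölder constant and common positive upper and lower bounds on $I$. On this set, for a suitable $a$, we have $m\,\delta_a(F;I,L^q)\le CL^{q+1-2\beta q}\le CH$. Hence $\mathcal S(q)$ holds.

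*Step 1: deleting observations.* Assume $\mathcal S(k+1)$, where $p\le k<q$. Put $K=L^k$ and $\lambda=m/K\ge L$. Divide the $LK$ cells of $I$ into $L$ blocks of $K$ consecutive cells.

For each $F$ in the event of $\mathcal S(k+1)$, Markov's inequality gives a block $I'$ such that

$$F(I')\le3/L,\qquad \lambda\sum_{\text{cells of }I'}\delta_a(LKu_i,LKv_i)\le3aH.$$

We can therefore fix one block $I'$ for which these inequalities hold on a set $\mathcal A$ with $\Pi(\mathcal A)\ge L^{-1}e^{-aH}$.

Partition $[0,1]$ into the $2K$ half cells of $I'$, with counts $N_i,N_i'$, and the complement of $I'$, with count $N_0$. Put $M_i=N_i+N_i'$. Take $\phi$ from Lemma 4.2, with $2a$ in place of $a$, and define

$$T=\prod_{i=1}^K\phi(N_i,N_i'),\qquad T'=T\,1\Big\{\sum_iM_i\le12m\Big\},$$

$$Y(j)=\sum_{\mathbf N:\,N_0=j}T'(\mathbf N)\,Q(\mathbf N).$$

For every $t$ and $F$,

$$E_{tF}(T\mid N_0,M_1,\dots,M_K)\le(1+e^{-\gamma\lambda})^K\le2.\tag{4.6}$$

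Let $F\in\mathcal A$ and $t=smL$ with $1\le s\le2$. Then $tu_i=\lambda sLKu_i$, and likewise for $v_i$. So (4.3) gives $E_{tF}T\ge e^{-CH}$. The mean of $\sum M_i$ is at most $6m$, so (4.6) gives $E_{tF}(T-T')\le e^{-cm}$. The count $N_0$ is independent of $T'$, and lies in $[m,4mL]$ with probability at least $1/2$. Integrating by (4.2), we obtain

$$\sum_{j=m}^{4mL}Y(j)\ge e^{-CH}.$$

For $j\ge m$, every vector contributing to $Y(j)$ has total at most $13j$. Since $T'$ does not involve $N_0$, Lemma 4.1 gives $Y(j+1)\le Y(j)\exp(Cj^{\kappa-1})$. These exponents sum over $j\le4mL$ to at most $C(mL)^\kappa\le CH$. It follows that

$$Y(m)\ge e^{-CH}.\tag{4.7}$$

*Step 2: returning to the prior.* Express $Y(m)$ by (4.2). Only totals between $m$ and $13m$ contribute. By (4.6) and gamma tail bounds, the values $t\notin[m/2,26m]$ contribute at most $e^{-cm}$. For the remaining $t$ we have $tu_i=\lambda(t/m)Ku_i$, and the upper bound in (4.3) yields

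$$e^{-CH}\le e^{-cm}+52m\int\exp\{-cm\,\delta_{208a}(F;I',K)\}\,\Pi(dF).$$

The integral is therefore at least $e^{-C'H}$ for some $C'$. Hence the event $cm\,\delta_{208a}(F;I',K)\le(C'+1)H$ has prior probability at least $e^{-C'H}/2$. This proves $\mathcal S(k)$.

The number of steps, $q-p$, does not depend on $L$. By induction, (4.7) holds with $k=p$.

*Step 3: the contradiction.* Take $k=p$. By (4.4), $m^\kappa=o(\lambda^{1/2})$. Fix $n\in[m,13m]$, and work under the marginal law of $n$ observations. Condition on $M_i$ and on all counts outside the $i$th cell.

If $M_i\notin[\lambda/(4a),4a\lambda]$, then $\phi(N_i,N_i')=e^{-\gamma\lambda}$. Otherwise, apply Lemma 4.1 to each coordinate of the pair $(j,M_i-j-1)$. For $M_i/4\le j\le3M_i/4$, it shows that the conditional probabilities of $N_i=j$ and $N_i=j+1$ differ by a factor $\exp\{O(m^\kappa/\lambda)\}$.

A central value of $N_i$ thus has at least $c\lambda/m^\kappa$ neighbors of comparable probability. Its own probability is therefore at most $Cm^\kappa/\lambda$. Since $\pi_{M_i}^{-1}\le C\lambda^{1/2}$, in both cases the conditional mean of $\phi(N_i,N_i')$ is at most

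$$e^{-\gamma\lambda}+Cm^\kappa\lambda^{-1/2}\le1/2 .$$

Removing the factors of $T$ one at a time gives $ET\le2^{-K}$. Summing over $n$, we get $Y(m)\le13m\,2^{-L^p}$. This contradicts (4.7), because $H=o(L^p)$. □

We turn to Theorem 3.1. Let $n$ be large, and fix $\mathbf x\in\mathcal X_n$. From now on, constants depend only on $\beta$ and $S$. Put $\ell=\log n$, and write $A\lesssim B$ for $A\le C\ell^CB$.

Let $J$ be the largest integer with $2^J\le ns_J^2$, and put $d=2^J$. Then

$$\ell\le d\le n^{1/3},\qquad s_J^{-1}\le(n/d)^{1/2},\qquad ns_{J+1}^2<2d,\qquad \log s_{J+1}^{-1}\le C\ell.\tag{4.8}$$

For finite $\beta$, $d$ is of order $n^{1/(2\beta+1)}$. For $\beta=\infty$, $\log d$ is of order $\ell^{1/2}$. It is therefore enough to show that $e_n(\Pi_\beta,\mathbf x)\lesssim d^{-1/2}$.

LEMMA 4.3. *The joint posterior of $(\theta,\Phi)$ is well defined. Under it, $Ee^{W}\le e^{C_1d\ell}$ for a constant $C_1\ge1$.*

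PROOF. Let $\Lambda$ be the prior law of $\Phi$, and put $m_0=\int\prod_i\Phi'(x_i)\,d\Lambda>0$. Write $\Phi=\Phi_0\circ\chi$. The prior mean of $\prod_i\Phi_0'(y_i)$ is a probability density in $\mathbf y$.

The matrix $(\sin\pi kx_i)_{i,k\le n}$ is nonsingular, because $\sin\pi kx/\sin\pi x$ is a polynomial of degree $k-1$ in $\cos\pi x$. Hence $(\chi(x_1),\dots,\chi(x_n))$ has a bounded density. As $\chi'$ is bounded, $m_0<\infty$.

Because $N$ is geometric, the law of $\Psi_\theta\circ\Phi$ under $\nu_0\times\Lambda$ is at most $2\Lambda$. Therefore

$$\iint\prod_i(\Psi_\theta\circ\Phi)'(x_i)\,d\nu_0\,d\Lambda\le2m_0.\tag{4.9}$$

We claim that, for all $v_1,\dots,v_n\in[0,1]$,

$$\int e^{-W}\prod_i\Psi_\theta'(v_i)\,d\nu_0\ge e^{-Cd\ell}.\tag{4.10}$$

Let $A$ be the event that $|z_I|\le s_{J+1}$ at all levels up to $J$, and $|z_I|\le1$ at all higher levels. Then

$$\nu_0(A)\ge\tfrac12(s_{J+1}/2)^{2d}\ge e^{-Cd\ell}.$$

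On $A$ we have $\|\theta\|\le4s_{J+1}$, and so $W\le C$. Given $A$, the law of $\theta$ is symmetric. Thus each $\theta(v_i)$ has conditional mean zero, while $\log\int e^\theta$ has conditional mean at most $\log\cosh(4s_{J+1})\le8s_{J+1}^2$. Jensen's inequality and (4.8) now give (4.10).

Relative to $\nu_0\times\Lambda$, the posterior has density proportional to $e^{-W}\prod_i(\Psi_\theta\circ\Phi)'(x_i)$. Its normalizing constant is finite by (4.9), and is at least $e^{-Cd\ell}m_0$ by (4.10). Dividing (4.9) by this constant proves the lemma. □

Probabilities now refer to the posterior. Let $\Omega_0=\{W\le2C_1d\ell\}$. Lemma 4.3 implies

$$P(\Omega_0^c)\le e^{-\ell^2},\qquad E\log^2W\lesssim1,\qquad E(W\log W)\lesssim d.\tag{4.11}$$

Write $\Psi=\Psi_\theta$. By (3.1) and (3.2),

$$(\log W)^{-2}\le\Psi'\le(\log W)^2.\tag{4.12}$$

Let $G$ be the empirical distribution function of $\Phi(x_1),\dots,\Phi(x_n)$, and put $\Delta=n^{1/2}(\Psi-G)$. Then $n^{1/2}(F-F_n)=\Delta\circ\Phi$. We write $\Psi h$, $Gh$ and $\Delta h$ for integrals of $h$. Given $\Phi$, the posterior density of $z$ relative to $\nu_0$ is proportional to

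$$\exp\Big\{nG\theta-n\log\int_0^1e^\theta-W(\theta)\Big\}.\tag{4.13}$$

Let $I_1,\dots,I_d$ be the intervals of level $J$. Put $g_k=g_{I_k}$ and $Z_k=\Delta g_k$.

LEMMA 4.4. *We have*

$$E\|\Delta\|^2\lesssim1,\qquad E\max_k\sup_{v\in I_k}|\Delta(v)-Z_k|\lesssim d^{-1/2}.$$

PROOF. Let $\mathcal G$ consist of the constants $0$ and $1$ and all $g_I$ of level at most $\log_2n$. Let $h$ be a difference of two members of $\mathcal G$. Up to an additive constant, $h$ equals a signed sum $h_0$ of at most $C\ell$ distinct $b_I$, with $\|h_0\|\le1$.

For $|t|\le1/\ell$, translate $z$ so that $\theta$ becomes $\theta+th_0$. We have $p_j(z+u)/p_j(z)\ge(1+|u|)^{-2j-3}$, and $\log\sigma_j^{-1}\le C\ell^2$ at the levels concerned. So the translation multiplies the $\nu_0$ density of these coordinates by at least $e^{-C\ell^4}$. It multiplies the likelihood by $\exp\{ntGh-n\log\Psi e^{th}\}$.

On $\Omega_0$ we have $\log W\le\ell$. Hence, by (3.2) and (4.12),

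$$W(\theta+th_0)-W(\theta)\le C|t|d\ell^2,\qquad \log\Psi e^{th}\le t\Psi h+t^2\ell^2\|h\|_2^2,$$

where $\|\cdot\|_2$ is the norm of $L^2[0,1]$. The translated posterior density still integrates to one. Therefore

$$E\big[1_{\Omega_0}\exp(-n^{1/2}t\,\Delta h)\big]\le\exp\{C\ell^4+C|t|d\ell^2+nt^2\ell^2\|h\|_2^2\}.$$

Take $t=\pm\{\ell n^{1/2}(\|h\|_2+d^{-1/2})\}^{-1}$. Since $d^3\le n$, we have $|t|d\le1/\ell$, and the right side is at most $e^{C\ell^4}$. There are $O(n^2)$ choices of $h$. By Markov's inequality, on a subset of $\Omega_0$ of probability at least $1-n^{-2}$,

$$|\Delta h|\le C\ell^5(\|h\|_2+d^{-1/2})\quad\text{for all such }h.\tag{4.14}$$

For $v\in I_k$, choose $g^-\le1_{[0,v]}\le g^+$ in $\mathcal G$, agreeing outside an interval of length at most $6/n$ that contains $v$. On $\Omega_0$,

$$\Delta g^+-6\ell^2n^{-1/2}\le\Delta(v)\le\Delta g^-+6\ell^2n^{-1/2}.$$

Also $\|g^\pm-g_k\|_2\le Cd^{-1/2}$. Apply (4.14) to $g^\pm$ and to $g^\pm-g_k$. On the exceptional event, use $|Z_k|\le\|\Delta\|\le n^{1/2}$. □

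It remains to approximate the vector $Z$ by a normal vector. For vectors, $\|\cdot\|$ is the maximum norm.

LEMMA 4.5. *Let $Z,R$ be integrable random vectors and $\tau$ an integrable symmetric random matrix. Suppose that*

$$E[Z_k\varphi(Z)]=E\Big[\sum_l\tau_{kl}\,\partial_l\varphi(Z)+R_k\varphi(Z)\Big]\tag{4.15}$$

*for every $k$ and every bounded smooth $\varphi$ with bounded gradient. Let $\Gamma\sim N(0,\Sigma)$ be independent of $(Z,R,\tau)$, with $\Sigma$ nonsingular. Then the laws of $Z$ and $\Gamma$ have a coupling whose mean distance is at most*

$$E\|R\|+E\|(\tau-\Sigma)\Sigma^{-1}\Gamma\|.$$

PROOF. By Kantorovich duality and mollification, it suffices to bound $E\varphi(Z)-E\varphi(\Gamma)$ for smooth $1$-Lipschitz $\varphi$ with bounded second derivatives. Put $Z^{(s)}=sZ+(1-s^2)^{1/2}\Gamma$. Applying (4.15) and then Gaussian integration by parts, we obtain

$$\frac d{ds}E\varphi(Z^{(s)})=E\Big\langle\nabla\varphi(Z^{(s)}),\ R+\frac{s}{(1-s^2)^{1/2}}(\tau-\Sigma)\Sigma^{-1}\Gamma\Big\rangle .$$

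The gradient has $\ell_1$ norm at most one, and $\int_0^1s(1-s^2)^{-1/2}ds=1$. □

PROOF OF THEOREM 3.1. Condition on $\Phi$. Moving $\theta$ in the direction $g_k$ moves one coordinate of $z$ at each level $j\le J$, at speed $1/\sigma_j$. In this direction the log likelihood in (4.13) has derivative $-n^{1/2}Z_k$, and $Z_l$ has derivative $n^{1/2}\tau_{kl}$, where

$$\tau_{kl}=\operatorname{cov}_\Psi(g_k,g_l).$$

Denote the derivative of the log prior density, including the term $-W$, by $n^{1/2}R_k$. It exists almost everywhere, and

$$n^{1/2}\|R\|\le\sum_{j\le J}(2j+3)/\sigma_j+W\log W .$$

By (4.8) and (4.11),

$$E\|R\|\lesssim d^{-1/2}+dn^{-1/2}\lesssim d^{-1/2}.\tag{4.16}$$

The conditional density of the $J+1$ moving coordinates is locally Lipschitz, and its derivative in this direction is integrable. Integration by parts is therefore valid, and gives (4.15) conditionally on $\Phi$.

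Let $\tilde\theta$ be a conditionally independent copy of $\theta$ given $\Phi$, and mark the associated quantities with a tilde. We apply Lemma 4.5 given $(\Phi,\tilde\theta)$, with $\Sigma=\tilde\tau$.

Consider $h=a_0+\sum_la_lg_l$ with $\tilde\Psi h=0$. On $I_l$, the function $h$ is $a_lg_l$ plus a constant, so $\int_{I_l}h^2\ge ca_l^2/d$. This shows that $\Sigma$ is nonsingular. Together with (4.12), it also bounds the total variation of $h$:

$$V(h)=\sum_{l=1}^d|a_l|\le Cd\,\|h\|_2\le Cd\,(\log\tilde W)(\tilde\Psi h^2)^{1/2}.$$

As $h$ vanishes somewhere, $\|h\|\le V(h)$. Consequently

$$|\operatorname{cov}_\Psi(g_k,h)-\operatorname{cov}_{\tilde\Psi}(g_k,h)|=|(\Psi-\tilde\Psi)\{(g_k-\Psi g_k)h\}|\le2\|\Psi-\tilde\Psi\|\,V(h).$$

Given $\theta$ and $\tilde\theta$, the $k$th coordinate of $(\tau-\Sigma)\Sigma^{-1}\Gamma$ is centered normal. Its standard deviation is the supremum of the left side over those $h$ with $\tilde\Psi h^2\le1$. The bound for a maximum of $d$ normal variables, (4.11) and Lemma 4.4 now give

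$$E\|(\tau-\Sigma)\Sigma^{-1}\Gamma\|\lesssim dn^{-1/2}E\big[(\log\tilde W)(\|\Delta\|+\|\tilde\Delta\|)\big]\lesssim d^{-1/2}.\tag{4.17}$$

If $B$ is a Brownian bridge independent of $(\Phi,\tilde\theta)$, the vector

$$\Gamma_k=\int g_k\,d(B\circ\tilde\Psi)=\int_{I_k}B(\tilde\Psi(u))\,|g_k'(u)|\,du$$

has conditional law $N(0,\Sigma)$. By Lemma 4.5, (4.16) and (4.17), we can couple $\theta$ with such a bridge so that $E\|Z-\Gamma\|\lesssim d^{-1/2}$.

Here $\Gamma_k$ is an average of $B\circ\tilde\Psi$ over $I_k$. For $u,v\in I_k$,

$$|\tilde\Psi(u)-G(v)|\le y:=d^{-1}\log^2\tilde W+n^{-1/2}\|\tilde\Delta\|.$$

The variable $y$ is independent of $B$, is at least $1/n$, and satisfies $Ey\lesssim1/d$. Given $y$, the mean modulus of continuity of $B$ at scale $y$ is at most $C(\ell y)^{1/2}$. Combining these facts with Lemma 4.4 gives $E\|\Delta-B\circ G\|\lesssim d^{-1/2}$. After composition with $\Phi$,

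$$E\|n^{1/2}(F-F_n)-B\circ F_n\|\lesssim d^{-1/2}.\tag{4.18}$$

Finally, we use Theorem 2 of Ray and van der Vaart (2021) with zero shape measure, which rests on the quantile coupling of Csörgő and Révész (1978). For any sample of size $n\ge2$, it provides a coupling of $D_n$ with a Brownian bridge such that

$$P\big\{\|n^{1/2}(D_n-F_n)-B\circ F_n\|\ge n^{-1/2}(C\log n+t)\big\}\le Ce^{-ct},\qquad t>0,$$

with universal constants. Joining this coupling to (4.18) along $B$ gives $e_n(\Pi_\beta,\mathbf x)\lesssim d^{-1/2}$. None of the constants depends on $\mathbf x$. □
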